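# Optimal tomography of bosonic and fermionic Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian channels describe loss, amplification and thermal noise in quantum optics, as well as noisy free-fermion dynamics. We determine how many queries are needed to learn one. For both bosons and fermions on $m$ modes, the answer in diamond distance (energy-constrained for bosons) is $\Theta(m^2/\varepsilon^2)$, the same as for Gaussian states. No promise on gain, noise or squeezing is needed. More generally, $\Theta(tm^2/\varepsilon^2)$ queries are necessary and sufficient to predict every adaptive experiment that uses the channel $t$ times. Our protocols are non-adaptive, and the bosonic one also uses the optimal number of photons. For fermions we show that Gaussian probes, which include the Choi state, need $\Omega(m^3/\varepsilon^2)$ queries, whatever the final measurement.

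## 1 Introduction

In quantum channel tomography, one queries an unknown channel $\Phi$ and outputs a classical description of an estimate $\hat\Phi$. For general channels on a $d$-dimensional system, accuracy $\varepsilon$ in diamond distance takes $\Theta(d^4/\varepsilon^2)$ queries [MB25, CGO+26]. This is exponential in the number of fermionic modes, and it says nothing about bosons.

The standard structured models for such systems are the *Gaussian channels*, in which the input couples to a Gaussian environment through a quadratic Hamiltonian. Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen [CFG+26] recently proved that Gaussian *states* have sample complexity $\Theta(m^2/\varepsilon^2)$. They asked for the query complexity of Gaussian channels, a question also raised in [Mel26]. We answer it here.

Since an estimated channel is usually meant to be used many times, we work with a family of distances. A *$t$-use experiment* prepares a state, possibly entangled with an ancilla, and applies the channel $t$ times with arbitrary operations in between.

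- For fermions, $d_t(\Phi,\Psi)$ is the supremum, over $t$-use experiments, of the trace distance between the final states obtained with $\Phi$ and with $\Psi$.
- For bosons, $d_{t,E}(\Phi,\Psi)$ is the same supremum, restricted to experiments that send at most $tE$ photons in expectation into the $t$ uses, under each of the two channels.

For $t=1$ these are the diamond distance and the energy-constrained diamond distance [Shi18, Win17].

**Theorem (Main result).** *Let $m\ge2$, $t\ge1$, $E\ge m$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a universal constant. The query complexity of learning an arbitrary $m$-mode Gaussian channel with probability $0.99$, to accuracy $\varepsilon$ in $d_t$ for fermions or $d_{t,E}$ for bosons, is*
$$n=\Theta\!\left(\frac{t\,m^2}{\varepsilon^2}\right).$$
*For bosons, the optimal expected total number of probe photons is $\Theta(tEm^2/\varepsilon^2)$, and one protocol attains both bounds. The protocols are non-adaptive, while the lower bounds hold for adaptive protocols.*

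States are the channels that ignore their input. The case $t=1$ therefore says that learning the response to all inputs costs no more, up to a constant, than learning one output state. The linear dependence on $t$ does not follow from the triangle inequality, which would give $t^2$.

The main result combines Theorems 4.1, 4.2, 5.1 and 5.2. It concerns queries and photons, and we do not claim efficient circuits.

### 1.1 High-level overview and challenges

The obvious approach is to learn the Choi state. However, rotating each of $m$ fermionic modes by a small angle $\theta$ moves the Choi state by about $\sqrt m\,\theta$ and the channel by about $m\theta$. Coherent errors must therefore be learned beyond the shot-noise limit. For a unitary, one can amplify them by repeating it. A noisy channel may discard half its input in one step, and Theorem 4.3 shows that no Gaussian circuit then achieves the required amplification.

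Our upper bounds have three ingredients.

1. **An anisotropic distance.** We compare Stinespring isometries $V,W$ through $W^\dagger V-I$. Errors that act within the input modes enter at first order, and all other errors at second order. We can thus combine Heisenberg-limited estimates of the former with shot-noise estimates of the latter.
2. **Protocols that see the environment.** A rough estimate of $V$ lets us undo it well enough to amplify the remaining coherent error. For fermions we amplify by repetition, and for bosons by squeezing. Both protocols use an operator-norm analysis of the Gaussian Hayashi measurement of [CFG+26].
3. **Removal of the environment.** The $\mathrm O(n)$ symmetry of $n$ copies converts these protocols into protocols for the channel itself, with no extra queries or photons. For fermions, this works even though the starting protocol is adaptive and acts on the environment between queries.

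### 1.2 Related work

| Class of channels | Prior work | This work ($t=1$) |
|---|---|---|
| Fermionic Gaussian | $\Omega(m^2/\varepsilon^2)$, from states [CFG+26] | $\boldsymbol{\Theta(m^2/\varepsilon^2)}$ |
| Fermionic Gaussian, with Gaussian probes | the same lower bound | $\boldsymbol{\Omega(m^3/\varepsilon^2)}$ |
| Bosonic Gaussian | unitaries [FIL+25]; bounded gain and noise [Sen26] | $\boldsymbol{\Theta(m^2/\varepsilon^2)}$ queries, $\boldsymbol{\Theta(Em^2/\varepsilon^2)}$ photons |

For fermionic Gaussian *unitaries*, the upper bound went from $\widetilde O(m^5/\varepsilon^2)$ [ODMZ22] to $\widetilde O(m^3/\varepsilon)$ [CZ26] and then to $O(m^2/\varepsilon)$ [HLY26]. Our protocol attains the last rate whenever the channel happens to be unitary. Bosonic Gaussian unitaries were treated in [FIL+25], at a cost that depends on a squeezing bound and scales as $\varepsilon^{-4}$ at fixed probe energy. The report [Sen26, §10.30.38] addresses non-unitary bosonic channels under promised bounds on gain and noise. We know of no earlier tight bound for either full class.

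Several of our tools adapt known ideas. In finite dimensions, access to a dilation does not help parallel protocols [CGO+26]; see also [GMZ+25, YNU+25]. A Gaussian analogue was suggested in [CFG+26], and Theorem 3.1 provides one by extending their quasi-purification argument. The parallelization step in Theorem 3.2 follows the argument for covariant estimation of unitaries [CDP08] and isometries [YMM25]. The doubling scheme comes from [HKOT23], and Lemma B.1(2) is a hybrid bound of the kind in [YF17]. Our lower bounds use dimension counting as in [BMQ22] and the information inequality of [ALPC19].

### 1.3 Organization of the paper

Section 2 fixes notation and states the results we import. Section 3 presents the reduction from channels to isometries. Sections 4 and 5 give the fermionic and bosonic results, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Gaussian channels and rotation symmetry

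Throughout, $C,c>0$ denote universal constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms.

Let $r$ be the vector of Majorana operators or of quadratures. Covariance matrices are normalized so that the vacuum has an orthogonal antisymmetric covariance $J$ for fermions, and covariance $I$ for bosons. For $S$ special orthogonal (fermions) or symplectic (bosons), the Gaussian unitary $U_S$ satisfies $U_S^\dagger rU_S=Sr$. Bosonic Gaussian unitaries may also include a displacement $D_\alpha$, with $D_\alpha^\dagger rD_\alpha=r+\alpha$.

Let the system $A$ have $m$ modes and the environment $F$ have $2m$ modes. Put $\iota\xi=\xi\otimes|0\rangle_F$. A *Gaussian isometry* is a map $V=U\iota$, with $U$ a Gaussian unitary on $AF$. The Gaussian channels are the maps
$$\Phi_V(\rho)=\operatorname{tr}_F V\rho V^\dagger .$$
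This agrees with the usual definition through $\Gamma\mapsto X\Gamma X^T+Y$. For bosons, see [CEGH11]. For fermions, complete positivity [Bra05] gives $Y=L\Gamma' L$, with $L=(I-XX^T)^{1/2}$ and $\Gamma'$ a covariance matrix. One then completes $(X\ L)$ to an orthogonal matrix, purifies $\Gamma'$, and fixes the determinant by flipping an outgoing Majorana of $F$. Fermionic systems are always composed with the fermionic tensor product.

A matrix $o\in \mathrm O(n)$ acts on $n$ copies of a system by the second quantization $\tau(o)$ of the rotation of the copy index. We use four known facts about a system of $m'$ modes.

**(F1) Duality** [How89, KV78]. The $n$-copy space decomposes as $\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda$. The $\mathcal W_\lambda$ are pairwise inequivalent irreducible representations of $\mathrm O(n)$. The $\mathcal V_\lambda$ are pairwise inequivalent irreducible representations of the spin or metaplectic group, acting by $U_S^{\otimes n}$.

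**(F2) Hayashi measurement** [CFG+26]. Let $d\phi$ be the invariant measure on pure Gaussian states of fixed parity (fermions) or mean zero (bosons). For bosons, assume $k\ge2m'+1$. Then a multiple of $|\phi\rangle\langle\phi|^{\otimes k}d\phi$ is a POVM on the closed span of the vectors $\phi^{\otimes k}$. If $k\ge C(m'^2+\log(1/\delta))/\eta$, its outcome has squared overlap at least $1-\eta$ with the input, with probability at least $1-\delta$.

**(F3) Random purification** [CFG+26]. There is a channel that turns $k$ copies of any fermionic Gaussian state into $k$ copies of one random Gaussian purification on $2m'$ modes.

**(F4) Lower bound** [CFG+26]. For $m'\ge2$ and small $\eta$, learning a pure Gaussian state to squared overlap $1-\eta$ with probability $0.99$ needs $\Omega(m'^2/\eta)$ copies.

We now define our distance. For bosons put $H=I+N/E$, where $N$ is the photon number of $A$. For fermions put $H=I$ and $E=m$. For isometries $V,W$ from $A$ to $AF$, let
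$$\Delta(V,W)=\min_{|\omega|=1}\big\|H^{-1/2}(\omega W^\dagger V-I)H^{-1/2}\big\| .$$
By Lemma B.1, the $t$-use distance between $\Phi_V$ and $\Phi_W$ is at most $2\sqrt{t\Delta(V,W)}$. Our goal is therefore to reach $\Delta\le\eta$ with $O(m^2/\eta)$ queries.

## 3 Result: Removing the environment

A protocol is *non-adaptive* if it prepares one state, makes all its queries in parallel, and measures.

**Theorem 3.1 (Invariant measurements do not need the environment).** *Let $n\ge2$, and let $\psi$ be a unit vector on $A^n$ and a reference $R$. Let $M$ be a POVM on $RA^nF^n$ that commutes with $g^{\otimes n}$ for every Gaussian unitary $g$ on $F$. There is a non-adaptive $n$-query protocol whose outcome distribution on $\Phi_V$ equals that of $M$ on $V^{\otimes n}\psi$, for every Gaussian isometry $V$. For bosons, it sends the same expected number of photons as $\psi$, shared equally among the queries.*

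The idea is to make the probe invariant under rotations of the copies. By (F1), an invariant measurement can access only the factors $\mathcal W_\lambda$ of the environment. In an invariant state, these factors are maximally entangled with registers that the experimenter holds.

**Theorem 3.2 (From adaptive isometry protocols to channel protocols).** *For fermions, consider an adaptive protocol with $n$ queries to $V$ and finitely many outcomes. Suppose that for every Gaussian isometry $V$, it returns a Gaussian isometry $W$ with $\Delta(V,W)\le\eta$, with probability at least $1-\delta$. Then a non-adaptive protocol with $n$ queries to $\Phi_V$ returns, with probability at least $1-\delta$, a channel of the form $\Phi_W$ with $\Delta(V,W)\le\eta$.*

## 4 Result: Query-optimal tomography of fermionic Gaussian channels

We apply Theorem 3.2 to the following procedure. The Choi input is the pure Gaussian state of $A$ and an $m$-mode reference $R$ whose covariance has the block $\Gamma_{AR}=I$.

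> **Algorithm 1: Learning a fermionic Gaussian isometry**
>
> **Input:** queries to $V$ and an accuracy $\eta$. Set $\kappa=c\sqrt{\eta/m}$.
>
> 1. Measure Choi states of $V$. Find a Gaussian unitary $\hat U$ such that the Choi covariances of $\hat U\iota$ and $V$ are within $\kappa$ in operator norm.
> 2. Set $Q=I$. For $L=1,2,4,\dots,\Theta(\kappa^{-2})$:
>    - Starting from the Choi input, repeat $L$ times: query $V$, apply $\hat U^\dagger$, discard $F$, apply $U_Q^\dagger$.
>    - From copies of this state, estimate its covariance to constant accuracy, and update $Q$.
> 3. Return $W=\hat UU_Q\iota$.

After step 1, each round loses only a fraction $O(\kappa^2)$ of the signal, however noisy $\Phi_V$ is. Step 2 can therefore improve the coherent error from $\kappa$ to $\kappa^2$.

**Theorem 4.1 (Fermionic channels, upper bound).** *For $0<\varepsilon,\delta<1$, a non-adaptive protocol with $O(tm(m+\log(1/\delta))/\varepsilon^2)$ queries to a fermionic Gaussian channel $\Phi$ returns a Gaussian channel $\hat\Phi$ with $d_t(\Phi,\hat\Phi)\le\varepsilon$, with probability at least $1-\delta$. If $\Phi$ is unitary, then on the same event $d_1(\Phi,\hat\Phi)\le\varepsilon^2/t$.*

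**Theorem 4.2 (Fermionic channels, lower bound).** *For $m\ge2$ and $\varepsilon\le\varepsilon_0$, every protocol that achieves $d_t\le\varepsilon$ with probability $0.99$ on all fermionic Gaussian channels uses $\Omega(tm^2/\varepsilon^2)$ queries.*

We say that a protocol *uses Gaussian probes* if it consists of runs of the following form. A run prepares a Gaussian state on any number of modes, interleaves any number of queries with Gaussian channels, and ends with an arbitrary measurement. Only classical information passes between runs, which may be chosen adaptively. This class contains every collective measurement on Choi states.

**Theorem 4.3 (Gaussian probes lose a factor $m$).** *For $m\ge2$ and $\varepsilon\le\varepsilon_0$, every protocol that uses Gaussian probes and achieves $d_1\le\varepsilon$ with probability $0.99$ on all fermionic Gaussian channels uses $\Omega(m^3/\varepsilon^2)$ queries.*

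## 5 Result: Query- and photon-optimal tomography of bosonic Gaussian channels

Write $V=D_\alpha V_0$ with $V_0=U_S\iota$. Choose $o\in\mathrm O(n)$ that maps the first basis vector to $(1,\dots,1)/\sqrt n$. Then
$$\tau(o)^\dagger V^{\otimes n}\tau(o)=(D_{\sqrt n\,\alpha}V_0)\otimes V_0^{\otimes(n-1)}.\tag{5.1}$$
We describe the protocol in this frame and number the slots $0,\dots,n-1$.

Let $\chi_\nu$ be the product of $m$ two-mode squeezed vacua on $AR$, with covariance $\nu I$ on $A$. Let $\Gamma(V)$ be the covariance of $V\chi_\nu$. Displacement vectors are extended by zero on $R$.

> **Algorithm 2: Learning a bosonic Gaussian channel from its isometry**
>
> **Input:** $n$ queries to $V$ and an accuracy $\eta$. Set $\nu=E/\eta$, $\mu=m+\log(1/\delta)$ and $k=\lceil C\mu\rceil$.
>
> 1. Send $\chi_\nu$ into slots $0,\dots,k$, and the vacuum into the others.
> 2. Apply the Hayashi measurement to the outputs of the vacuum slots, obtaining $\hat\phi$.
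> 3. Apply it to slots $1,\dots,k$ and their references, obtaining a pure state with covariance $\hat\Gamma$.
> 4. Apply the generaldyne measurement with seed $\hat\Gamma$ to slot $0$ and its reference, obtaining $y\sim\mathcal N(\sqrt n\,\alpha,(\Gamma(V)+\hat\Gamma)/2)$.
> 5. Return $\Phi_W$ for an isometry $W$ consistent with $(\hat\phi,\hat\Gamma,y)$, selected as in Appendix E.

The few bright slots determine how the output depends on the input. The many vacuum slots determine the noise. Theorem 3.1 then removes the need to access $F$.

**Theorem 5.1 (Bosonic channels, upper bound).** *Let $E\ge m$, $0<\varepsilon,\delta<1$ and $n\ge Ct(m^2+\log(1/\delta))/\varepsilon^2$. A non-adaptive protocol with $n$ queries to a bosonic Gaussian channel $\Phi$ returns a Gaussian channel $\hat\Phi$ with $d_{t,E}(\Phi,\hat\Phi)\le\varepsilon$, with probability at least $1-\delta$. It sends $O(tEm(m+\log(1/\delta))/\varepsilon^2)$ photons in expectation, shared equally among the queries.*

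**Theorem 5.2 (Bosonic channels, lower bound).** *Let $m\ge2$, $E\ge1$ and $\varepsilon\le\varepsilon_0$. Suppose that on every bosonic Gaussian channel, an $n$-query protocol sends at most $P$ photons in expectation and achieves $d_{t,E}\le\varepsilon$ with probability $0.99$. Then $n=\Omega(tm^2/\varepsilon^2)$ and $P=\Omega(tEm^2/\varepsilon^2)$.*

Together these give the full trade-off for $E\ge m$. If each query may carry $\bar E>0$ photons on average, the query complexity is
$$\Theta\!\left(\frac{tm^2}{\varepsilon^2}\Big(1+\frac E{\bar E}\Big)\right).$$

## 6 Discussion and open questions

Gaussian channels have the same query complexity as Gaussian states. For fermions, reaching this rate takes more than Gaussian probes and a good measurement. Theorem 4.3 does not cover measurements with feed-forward inside a run, and it would be interesting to know whether they help. It is also open whether our probes and measurements have efficient circuits.

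Two parameter ranges remain. Our upper bounds keep their optimal order for failure probabilities down to $e^{-m}$. Below that, we do not claim that the term $m\log(1/\delta)$ is optimal. For $E<m$, running the bosonic protocol with $E=m$ still gives the optimal number of queries, but it may use more photons than necessary.

Finally, one can ask the same questions for Gaussian processes with memory.

## A Removing the environment

### A.1 Proof of Theorem 3.1

For fermions let $K=\mathrm O(n)$, and order all modes of $A^n$ before those of $F^n$. For bosons let $K\cong\mathrm O(n-1)$ be the stabilizer of $(1,\dots,1)$.

In both cases $\tau_{AF}=\tau_A\otimes\tau_F$. For $o\in K$, this operator commutes with the tensor power of every Gaussian unitary, and $\tau_F(o)$ fixes the vacuum. Hence
$$V^{\otimes n}\tau_A(o)=\tau_{AF}(o)V^{\otimes n}\qquad(o\in K).\tag{A.1}$$

We also have a decomposition
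$$F^n=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda,\tag{A.2}$$
where the $\mathcal W_\lambda$ are inequivalent irreducible representations of $K$, and the $\mathcal V_\lambda$ are inequivalent and irreducible under the operators $g^{\otimes n}$. For fermions this is (F1). For bosons, use the frame (5.1). Displacements act irreducibly on slot $0$ and trivially on the others. An operator that commutes with all $g^{\otimes n}$ therefore acts only on the other $n-1$ slots, where (F1) applies.

**Symmetrizing the probe.** Add a reference $L^2(K)$ with the Haar probability measure, and use the probe
$$\tilde\psi(o)=\tau_A(o)\psi .$$
Its marginal on $A^n$ is the $K$-average of the marginal of $\psi$. For bosons, $K$ preserves the total photon number and contains the permutations, which proves the claim about photons.

By (A.1), the output is $\tilde\Psi(o)=\tau_{AF}(o)V^{\otimes n}\psi$. Let $\tilde M$ act on the fibre over $o$ as $\tau_{AF}(o)M\tau_{AF}(o)^\dagger$. Then $\tilde M$ on $\tilde\Psi$ has the same statistics as $M$ on $V^{\otimes n}\psi$, and it still commutes with every $g^{\otimes n}$.

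**Moving the measurement.** The accessible space $L^2(K)\otimes R\otimes A^n$ carries the left regular representation of $K$ tensored with $\tau_A$. Write it as $\bigoplus_\lambda\mathcal M_\lambda\otimes\mathcal W_\lambda^*$. The vector $\tilde\Psi$ is invariant under the joint action of $K$ on this space and on $F^n$. It therefore lies in
$$\mathcal I=\bigoplus_\lambda\mathcal M_\lambda\otimes\mathcal V_\lambda\otimes\mathbb C\,e_\lambda,$$
where $e_\lambda$ is the invariant unit vector of $\mathcal W_\lambda^*\otimes\mathcal W_\lambda$.

The operators $g^{\otimes n}$ preserve $\mathcal I$. By (A.2) and Schur's lemma, the compression of $\tilde M$ to $\mathcal I$ is $\bigoplus_\lambda M_\lambda\otimes I_{\mathcal V_\lambda}$, where each $M_\lambda$ is a POVM on $\mathcal M_\lambda$. On the accessible space define
$$M'=\bigoplus_\lambda M_\lambda\otimes I_{\mathcal W^*_\lambda},$$
with an arbitrary POVM for labels that do not occur in (A.2). Then $M'\otimes I_{F^n}$ and $\tilde M$ have the same compression to $\mathcal I$, so they have the same statistics on $\tilde\Psi$.

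The required protocol prepares $\tilde\psi$, applies $\Phi_V^{\otimes n}$ and measures $M'$. ∎

For fermions, $\tau(-I)$ is the parity operator. If we grade $L^2(K)$ by the action of $-I$, then $\tilde\psi$ and $M'$ are even. The protocol thus respects parity superselection.

### A.2 Proof of Theorem 3.2

Use (F1) to write $A^n=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal W_\lambda$ and $(AF)^n=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda$. By (A.1) and Schur's lemma, $V^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes I$ for isometries $V_\lambda$. Regard $v=(V_\lambda)_\lambda$ as a vector in
$$\mathcal K=\bigoplus_\lambda\operatorname{Hom}(\mathcal U_\lambda,\mathcal V_\lambda),$$
with the Hilbert–Schmidt inner product. The group $\mathrm{Spin}(6m)$ of Gaussian unitaries on $AF$ acts on $\mathcal K$ by left multiplication.

Purify the adaptive protocol. Its final state is multilinear in the $n$ queries, and hence linear in $v$. It therefore outputs $W_x$ with probability $\langle v,T_xv\rangle$, for fixed operators $T_x\ge0$ on $\mathcal K$. For a Borel set $B$ of channels, put
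$$T(B)=\sum_x\int_{\mathrm{Spin}(6m)}\mathbf 1[\Phi_{gW_x}\in B]\;gT_xg^{-1}\,dg .$$
This describes running the protocol on $g^{-1}V$ for a Haar random $g$, and returning $\Phi_{gW_x}$. The guarantee is preserved, because $\Delta(V,gW_x)=\Delta(g^{-1}V,W_x)$.

Gaussian unitaries on $F$ do not change the channel, so they commute with each $T(B)$. The total mass $\bar T$ commutes with all of $\mathrm{Spin}(6m)$. By Schur's lemma, $\bar T$ is right multiplication by operators $\sigma_\lambda\ge0$ on $\mathcal U_\lambda$. They satisfy $\sum_\lambda\operatorname{tr}\sigma_\lambda=\langle v,\bar Tv\rangle=1$.

Take the reference $R=\bigoplus_\lambda\mathcal U_\lambda^*$, fix unit vectors $w_\lambda\in\mathcal W_\lambda$, and set
$$\psi=\bigoplus_\lambda\sqrt{\sigma_\lambda}\otimes w_\lambda,$$
reading $\sqrt{\sigma_\lambda}$ as a vector in $\mathcal U_\lambda^*\otimes\mathcal U_\lambda$. This is a unit vector. The output $V^{\otimes n}\psi=\bigoplus_\lambda V_\lambda\sqrt{\sigma_\lambda}\otimes w_\lambda$ is the image of $\bar T^{1/2}v$ under an equivariant isometric embedding of $\mathcal K$.

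On the support of $\bar T$, measure $M(B)=\bar T^{-1/2}T(B)\bar T^{-1/2}$. On its orthogonal complement, output a fixed channel. The outcome distribution is $\langle v,T(B)v\rangle$, and $M$ commutes with the Gaussian unitaries on $F$. Theorem 3.1 completes the proof. ∎

## B A distance for Gaussian isometries

**Lemma B.1.**

1. *$\Delta$ is symmetric and invariant under a common output unitary, and $\sqrt\Delta$ satisfies the triangle inequality.*
2. *The distance $d_t$ (fermions) or $d_{t,E}$ (bosons) between $\Phi_V$ and $\Phi_W$ is at most $2\sqrt{t\Delta(V,W)}$.*
3. *For fermions, if $\Phi_V$ is unitary, then $d_1(\Phi_V,\Phi_W)\le2\Delta(V,W)$.*

*Proof.* We absorb the optimal phases into the isometries.

(1) Symmetry and invariance are immediate. Since $(V-W)^\dagger(V-W)=2I-W^\dagger V-V^\dagger W$, we have $\|(V-W)H^{-1/2}\|^2\le2\Delta(V,W)$. For a third isometry $X$,
$$X^\dagger V-I=(X^\dagger W-I)+(W^\dagger V-I)+(X-W)^\dagger(V-W).$$
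Hence $\Delta(V,X)\le\big(\sqrt{\Delta(V,W)}+\sqrt{\Delta(W,X)}\big)^2$.

(2) Purify the experiment. Let $\xi_s$ and $\zeta_s$ be its states before the $s$th use of $V$ and of $W$, respectively. That use changes their overlap by $\langle\zeta_s|(W^\dagger V-I)|\xi_s\rangle$, and the other steps preserve the overlap. The final overlap therefore differs from $1$ by at most
$$\Delta\sum_{s=1}^t\|H^{1/2}\zeta_s\|\,\|H^{1/2}\xi_s\|\le2t\Delta,$$
by Cauchy–Schwarz and the energy constraint. So the trace distance is at most $\sqrt{4t\Delta}$.

(3) Here $V=U\otimes|e\rangle$, and the Kraus operator $B=\langle e|W$ satisfies $\|B-U\|\le\Delta$. The maps $B(\cdot)B^\dagger$ and $\Phi_V$ differ by at most $2\Delta$ in diamond norm. The remaining completely positive part of $\Phi_W$ has diamond norm $\|I-B^\dagger B\|\le2\Delta$. Finally, $d_1$ is at most half the diamond norm of the difference. ∎

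For a unitary $U$ on $AF$, write $\Delta(U)=\Delta(U\iota,\iota)$. Part (1) gives
$$\sqrt{\Delta(U_1U_2)}\le\sqrt{\Delta(U_1)}+\sqrt{\Delta(U_2)}.\tag{B.1}$$
We call a matrix *off-diagonal* if its $AA$ and $FF$ blocks vanish.

**Lemma B.2.** *Let $E\ge m$.*

- *(a) If $S_1$ acts on $A$ and $\|S_1-I\|\le\frac12$, then $\Delta(U_{S_1})\le CE\|S_1-I\|$.*
- *(b) If $h$ is an off-diagonal element of the Lie algebra, then $\Delta(U_{e^h})\le CE\|h\|^2$.*
- *(c) If $U$ is a Gaussian unitary on $F$, then $\Delta(U)=1-|\langle0|U|0\rangle|$.*
- *(d) For bosons, $\Delta(D_\alpha)\le C(\sqrt E\,|\alpha_A|+|\alpha_F|^2)$.*

*Proof.* Up to a phase, $U_{e^h}=e^{i\hat h}$ with $\hat h=\sum_{a,b}k_{ab}r_ar_b$. Here $\|k\|\le\|h\|$, and $k$ has the same block pattern as $h$. The operator $G=\sum_{a\in A}r_a^2$ equals $2m$ for fermions and $2N+m$ for bosons, so $G\le2EH$. For bosons it suffices to consider Schwartz vectors $\xi,\zeta$.

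(a) Take $h=\log S_1$, so that $\|h\|\le2\|S_1-I\|\le1$. Cauchy–Schwarz gives
$$|\langle\zeta|\hat h|\xi\rangle|\le\|h\|\,\|G^{1/2}\zeta\|\,\|G^{1/2}\xi\|.$$
For $0\le s\le1$ we have $e^{-is\hat h}Ge^{is\hat h}\le\|e^{sh}\|^2G\le e^2G$. Insert these bounds into $e^{i\hat h}-I=i\int_0^1\hat he^{is\hat h}ds$.

(b) Now $\hat h=2\sum_{a\in A,f\in F}k_{af}r_ar_f$, so $\iota^\dagger\hat h\iota=0$. The Gram matrix of the vectors $r_f|0\rangle$ has norm at most $2$. It follows that
$$\|\hat h\iota\xi\|^2\le8\sum_f\Big\|\sum_ak_{af}r_a\xi\Big\|^2\le8\|h\|^2\|G^{1/2}\xi\|^2 .$$
Since $|e^{ix}-1-ix|\le x^2/2$, the spectral theorem gives
$$|\langle\iota\zeta|(e^{i\hat h}-I)|\iota\xi\rangle|\le\tfrac12\|\hat h\iota\zeta\|\,\|\hat h\iota\xi\|,$$
which proves the claim.

(c) We have $\iota^\dagger U\iota=\langle0|U|0\rangle I$ and $\|H^{-1}\|=1$.

(d) We have $\|(D_{\alpha_A}-I)\xi\|\le|\alpha_A|\,\|G^{1/2}\xi\|$ and $|\langle0|D_{\alpha_F}|0\rangle|=e^{-|\alpha_F|^2/4}$. Now use (c) and (B.1). ∎

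**Lemma B.3.** *Let $S$ be orthogonal or symplectic, with $\|S\|\le4$ and $\|S_{AF}\|,\|S_{FA}\|\le\kappa\le1/100$. Then $S=e^h(S_1\oplus S_2)$, where $h$ is an off-diagonal element of the Lie algebra and*
$$\|h\|\le C\kappa,\qquad\|S_1-S_{AA}\|\le C\kappa^2,\qquad\|S_2-S_{FF}\|\le C\kappa^2 .$$

*Proof.* Let $\sigma=I_A\oplus(-I_F)$ and $B=S\sigma S^{-1}\sigma$. Since $\|S^{-1}\|=\|S\|$,
$$\|B-I\|=\|(S\sigma-\sigma S)S^{-1}\|\le8\kappa .$$
So $h=\frac12\log B$ lies in the Lie algebra and has norm at most $C\kappa$.

From $\sigma B\sigma=B^{-1}$ we get $\sigma h\sigma=-h$, so $h$ is off-diagonal. Moreover,
$$\sigma e^{-h}S\sigma=e^hB^{-1}S=e^{-h}S,$$
so $e^{-h}S$ is block diagonal. Splitting $S$ into its block-diagonal and off-diagonal parts gives $e^{-h}S=\cosh(h)S_{\rm diag}-\sinh(h)S_{\rm off}$. This is within $C\kappa^2$ of $S_{\rm diag}$. ∎

## C The Hayashi measurement in operator norm

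**Lemma C.1.** *Let $0<\kappa\le\frac12$ and $k\ge C(m'+\log(1/\delta))/\kappa^2$. Apply the measurement (F2) to $k$ copies of a pure Gaussian state on $m'\ge2$ modes, with covariance $\Gamma$ and mean zero. With probability at least $1-\delta$, the covariance $\hat\Gamma$ of the outcome satisfies*
$$\|\hat\Gamma-\Gamma\|\le\kappa\ \ \text{(fermions)},\qquad(1-\kappa)\Gamma\preceq\hat\Gamma\preceq(1+\kappa)\Gamma\ \ \text{(bosons)}.$$
*By (F3), the covariance of a mixed fermionic Gaussian state can be estimated with the same guarantee.*

*Proof.* The measurement is covariant, so we may assume that the input is the vacuum. Almost every outcome has the form
$$\phi=\langle0|\phi\rangle\exp\Big(\tfrac12\sum_{p,q}Z_{pq}a_p^\dagger a_q^\dagger\Big)|0\rangle,$$
with $Z$ antisymmetric for fermions and symmetric for bosons. Let $s$ index the $k$ copies, and set
$$z=Z_{12},\quad\xi_j=\Big(\sum_sa_{1,s}^\dagger a_{2,s}^\dagger\Big)^j|0\rangle\qquad\text{(fermions)},$$
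$$z=Z_{11},\quad\xi_j=\Big(\tfrac12\sum_s(a_{1,s}^\dagger)^2\Big)^j|0\rangle\qquad\text{(bosons)}.$$

The vector $\sum_jw^j\xi_j/j!$ is the $k$th tensor power of an unnormalized Gaussian state. Its squared norm is $(1+|w|^2)^k$ for fermions and $(1-|w|^2)^{-k/2}$ for bosons. These formulas determine $\|\xi_j\|$. Differentiating in $w$ shows that $\xi_j$ lies in the subspace of (F2).

We have $\langle\xi_j|\phi^{\otimes k}\rangle=\langle0|\phi\rangle^kz^j\|\xi_j\|^2/j!$. Evaluating the resolution of the identity in (F2) on $\xi_j$ therefore gives, for $1\le j\le k$,
$$\mathbb E|z|^{2j}=\frac{(j!)^2}{\|\xi_j\|^2}=\begin{cases}\binom kj^{-1}&\text{(fermions)},\\[2pt] \dfrac{j!}{\frac k2(\frac k2+1)\cdots(\frac k2+j-1)}&\text{(bosons)}.\end{cases}$$
Both expressions are at most $(2j/k)^j$.

The law of $Z$ is invariant under $Z\mapsto UZU^T$ for $U\in\mathrm U(m')$. Hence, for all unit vectors $u,v$, the same moment bound holds for $u^TZu$ (bosons) and for $u^TZv$ (fermions). In the fermionic case, antisymmetry lets us first remove the component of $v$ along $u$.

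The supremum of the modulus of these forms is $\|Z\|$; for bosons this is Takagi's factorization. Their maximum over a $\frac14$-net of the unit sphere is at least $\|Z\|/2$, and there is such a net of size at most $9^{2m'}$. Thus
$$\mathbb E\|Z\|^{2j}\le9^{4m'}(8j/k)^j .$$
Take $j=m'+\lceil\log(1/\delta)\rceil$. Markov's inequality gives $\|Z\|\le\kappa/4$ with probability at least $1-\delta$.

Finally, bring $Z$ to normal form by a passive unitary. For fermions, $\|\hat\Gamma-J\|=2\|Z\|/\sqrt{1+\|Z\|^2}$. For bosons, the eigenvalues of $\hat\Gamma$ are $\big(\frac{1+x}{1-x}\big)^{\pm1}$, where $x$ runs over the singular values of $Z$. Both claims follow. ∎

## D Tomography of fermionic Gaussian channels

*Proof of Theorem 4.1.* Put $\eta=\varepsilon^2/(4t)$, $\kappa=c\sqrt{\eta/m}$ and $\mu=m+\log(1/\delta)$. We show that Algorithm 1 reaches $\Delta\le\eta$ with $O(\mu/\kappa^2)$ queries and finitely many outcomes. The theorem then follows from Theorem 3.2 and Lemma B.1.

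**Step 1.** By Lemma C.1, $O(\mu/\kappa^2)$ queries estimate the Choi covariance of $V$ within $\kappa/4$, with probability at least $1-\delta/2$. Fix a finite $\kappa/4$-net of the Choi covariances of Gaussian isometries. Let $\hat U\iota$ correspond to the point nearest to the estimate. Its Choi covariance is within $\kappa$ of that of $V$.

Write $\hat U^\dagger V=U_S\iota$, up to a phase. The Choi covariance of $U_S\iota$ has blocks $S_{AA}$, $S_{FA}$ and $S_{FF}JS_{FF}^T$ in positions $AR$, $FR$ and $FF$. Comparing with $\iota$ gives
$$\|S_{AA}-I\|\le\kappa,\qquad\|S_{FA}\|\le\kappa,\qquad\|S_{FF}JS_{FF}^T-J\|\le\kappa .$$
Since $S$ is orthogonal, $\|S_{AF}\|=\|S_{FA}\|$. Lemma B.3 yields $S=e^h(S_1\oplus S_2)$ with
$$\|h\|\le C\kappa,\qquad\|S_1-S_{AA}\|\le C_1\kappa^2,\qquad\|S_2JS_2^T-J\|\le C\kappa,$$
for a fixed constant $C_1$. The matrix $S_1$ is close to $I$, so both $S_1$ and $S_2$ have determinant $1$.

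In normal form, $U_{S_2}|0\rangle$ is a product of $m$ states $\cos\theta_i|00\rangle+\sin\theta_i|11\rangle$ with $|\sin\theta_i|\le C\kappa$. Lemma B.2(c) then gives
$$\Delta(U_{S_2})\le Cm\kappa^2.\tag{D.1}$$

**Step 2.** Let $j_*$ be the largest integer with $2^{j_*}C_1\kappa^2\le1/100$. We construct matrices $Q_0,\dots,Q_{j_*+1}\in\mathrm{SO}(2m)$ with
$$\|Q_j-S_1\|\le2^{-j-2}.\tag{D.2}$$
For small $c$, we can take $Q_0=I$.

Given $Q_j$, put $L=2^j$. Each round of the loop multiplies the $AR$ block of the covariance by $Q_j^TS_{AA}$. By Lemma C.1, $O(m+\log(1/\delta_j))$ copies of the final state give a matrix $Y$ within $1/100$ of $(Q_j^TS_{AA})^L$. This fails with probability at most $\delta_j=2^{j-j_*}\delta/4$. By rounding, we may take $Y$ from a fixed finite set.

Since $S_{AA}$ and $S_1$ are contractions and $L\|S_{AA}-S_1\|\le1/100$, we get $\|Y-(Q_j^TS_1)^L\|\le1/50$. Choose $Q_{j+1}\in\mathrm{SO}(2m)$ with
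$$\|Q_{j+1}-Q_j\|\le\frac1{4L},\qquad\|Y-(Q_j^TQ_{j+1})^L\|\le\frac1{50}.$$
If all estimates so far succeeded, then $S_1$ is a valid choice. If no choice exists, keep $Q_j$.

The orthogonal matrices $a=Q_j^TQ_{j+1}$ and $b=Q_j^TS_1$ are within $1/(4L)$ of $I$. In the identity
$$a^L-b^L=\sum_{i=0}^{L-1}a^i(a-b)b^{L-1-i},$$
each term is therefore within $\|a-b\|/4$ of $a-b$. Hence $\frac34L\|a-b\|\le\|a^L-b^L\|\le\frac1{25}$. This proves (D.2) for $j+1$.

The failure probabilities sum to at most $\delta/2$. The number of queries is at most
$$C\sum_{j\le j_*}2^j(\mu+j_*-j)=O(\mu/\kappa^2).$$

**Step 3.** Let $Q=Q_{j_*+1}$, so that $\|Q-S_1\|\le C\kappa^2$. For $W=\hat UU_Q\iota$ we have $\Delta(V,W)=\Delta(U_Q^\dagger U_S)$. Moreover,
$$(Q^T\oplus I)S=e^{h'}(Q^TS_1\oplus S_2),$$
with $h'$ off-diagonal and $\|h'\|=\|h\|$. By Lemma B.2(a,b) and (D.1), each of the three factors has $\Delta\le Cm\kappa^2$. So (B.1) gives $\Delta(V,W)\le Cm\kappa^2$, which is at most $\eta$ for small $c$. ∎

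## E Tomography of bosonic Gaussian channels

We use the notation of Algorithm 2, with $\eta\le c$ and $n\ge C(m^2+\log(1/\delta))/\eta$. In particular, $n\ge\mu/\eta$ and at least half the slots receive the vacuum.

Fix a large constant $C_0$. Call a Gaussian isometry $W=D_\beta W_0$ *consistent* with $(\hat\phi,\hat\Gamma,y)$ if
$$|\langle\hat\phi|W_0|0\rangle|^2>1-\eta,\qquad\tfrac12\Gamma(W)\prec\hat\Gamma\prec2\Gamma(W),\qquad|\hat\Gamma^{-1/2}(y-\sqrt n\,\beta)|^2<C_0\mu.\tag{E.1}$$

A Gaussian unitary $g=D_\gamma U_T$ on $AF$ acts on outcomes by
$$(\hat\phi,\hat\Gamma,y)\mapsto(U_T\hat\phi,\ \tilde T\hat\Gamma\tilde T^T,\ \tilde Ty+\sqrt n\,\gamma),\qquad\tilde T=T\oplus I_R .$$
By (5.1), conjugation by $g^{\otimes n}$ transforms the POVM of steps 2–4 according to this action. The conditions (E.1) are unchanged when $g$ acts on both $W$ and the outcome.

**Lemma E.1.** *If $V$ and $W$ are consistent with the same outcome, then $\Delta(V,W)\le C\eta$.*

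*Proof.* By invariance, we may assume $W=\iota$ and $V=D_\alpha U_S\iota$. Put $\Gamma_0=\Gamma(\iota)$. Combining (E.1) for $V$ and for $W$ gives
$$|\langle0|U_S|0\rangle|^2\ge1-4\eta,\qquad\tilde S\Gamma_0\tilde S^T\preceq4\Gamma_0,\qquad|\Gamma_0^{-1/2}\alpha|^2\le\frac{8C_0\mu}{n}\le C\eta.\tag{E.2}$$

Inverting the covariance of a two-mode squeezed vacuum only changes the sign of its off-diagonal blocks. So if $\Pi$ is the coordinate restriction from $AFR$ to $AF$, then
$$\Pi\Gamma_0\Pi^T=\Pi\Gamma_0^{-1}\Pi^T=\Lambda,\qquad\Lambda:=\nu I_A\oplus I_F.\tag{E.3}$$

The second bound in (E.2) says that $\|\Gamma_0^{-1/2}\tilde S\Gamma_0^{1/2}\|\le2$. Since $\tilde S-I=\Pi^T(S-I)\Pi$, polar decomposition and (E.3) give
$$\|\Lambda^{1/2}(S-I)\Lambda^{1/2}\|=\|\Gamma_0^{-1/2}(\tilde S-I)\Gamma_0^{1/2}\|\le3 .$$
Reading off the blocks, we obtain
$$\|S_{AA}-I\|\le3/\nu,\qquad\|S_{AF}\|,\|S_{FA}\|\le3/\sqrt\nu,\qquad\|S\|\le4 .$$
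Lemma B.3 yields $S=e^h(S_1\oplus S_2)$ with $\|h\|^2\le C/\nu$ and $\|S_1-I\|\le C/\nu$. Since $E/\nu=\eta$, Lemma B.2 gives $\Delta(U_{e^h})\le C\eta$ and $\Delta(U_{S_1})\le C\eta$.

Every unitary $U$ on $AF$ satisfies $1-|\langle0|U|0\rangle|\le\Delta(U)$. So $U_{e^h}$ and $U_{S_1}$ move the vacuum by at most $C\sqrt\eta$ in trace distance. By (E.2), so does $U_S$. The triangle inequality gives the same for $U_{S_2}$, and Lemma B.2(c) yields $\Delta(U_{S_2})\le C\eta$.

Finally, (E.2) and (E.3) give $\nu|\alpha_A|^2+|\alpha_F|^2\le C\eta$. Hence $\sqrt E|\alpha_A|\le C\eta$, and Lemma B.2(d) gives $\Delta(D_\alpha)\le C\eta$. Apply (B.1) to the four factors. ∎

*Proof of Theorem 5.1.* The true isometry is consistent with probability at least $1-\delta$. The first condition follows from (F2), and the second from Lemma C.1 with $\kappa=1/4$. Given the second, $\hat\Gamma^{-1/2}(y-\sqrt n\alpha)$ is a centered Gaussian vector in dimension $8m$ with covariance at most $\frac32I$. The third condition is then the usual chi-square tail bound.

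Fix a dense sequence $W_1,W_2,\dots$ in the finite-dimensional manifold of Gaussian isometries. Let $\mathcal O_i$ be the set of outcomes for which $gW_i$ is consistent for some Gaussian unitary $g$ on $F$. This set is open and invariant under the Gaussian unitaries on $F$. In step 5, return $\Phi_{W_i}$ for the least $i$ such that the outcome lies in $\mathcal O_i$. In all other cases, including outside the subspaces of (F2), return a fixed channel.

The resulting POVM commutes with $g^{\otimes n}$ for every Gaussian unitary $g$ on $F$. By Theorem 3.1, it can be realized with $n$ parallel queries to $\Phi_V$.

If $V$ is consistent, then so is some $W_i$, because the inequalities in (E.1) are strict. The output is then the channel of a consistent isometry $gW_i$. Lemmas E.1 and B.1 bound its error by $C\sqrt{t\eta}$, which is at most $\varepsilon$ for $\eta=c\varepsilon^2/t$. The expected number of probe photons is $(k+1)m(\nu-1)/2=O(m\mu E/\eta)$. ∎

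## F Lower bounds

### F.1 The number of queries

*Proof of Theorem 4.2 and of the query bound in Theorem 5.2.* Let $\Phi$ replace its input by a pure Gaussian state $\psi$. Each query can be simulated with one copy of $\psi$.

Given the estimate $\hat\Phi$, choose a pure Gaussian state $\psi'$ such that $\psi'^{\otimes t}$ is within trace distance $\varepsilon$ of $\hat\Phi(|0\rangle\langle0|)^{\otimes t}$. If the protocol succeeds, $\psi$ itself qualifies, and so $1-|\langle\psi|\psi'\rangle|^{2t}\le4\varepsilon^2$. For small $\varepsilon$, this implies $1-|\langle\psi|\psi'\rangle|^2\le8\varepsilon^2/t$. Now apply (F4). ∎

### F.2 The number of photons

*Proof of the photon bound in Theorem 5.2.* We use the passive unitary channels, labelled by $u\in\mathrm U(m)$. Put $\rho=9\pi\varepsilon^2/(tE)$.

**Separation.** If $\|u-u'\|\ge\rho$, then $u^\dagger u'$ has an eigenphase $\theta$ with $\rho\le|\theta|\le\pi$. Let $l=\lceil\pi/(2|\theta|)\rceil$, so that $\pi/2\le l|\theta|\le\pi$. In the corresponding mode, prepare $\sqrt{1-p}\,|0\rangle+\sqrt p\,|l\rangle$ with $p=9\varepsilon^2$.

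This state has $pl\le tE$ photons on average, and its two outputs have trace distance
$$\sqrt{2p(1-p)(1-\cos l\theta)}\ge3\varepsilon .$$
With the vacuum in the other $t-1$ uses, the experiment is admissible for every channel. So no estimate is $\varepsilon$-close to both unitaries.

There is a $\rho$-separated set $\mathcal P\subset\mathrm U(m)$ of size at least $(c/\rho)^{m^2}$ [Sza98]. For each fixed $\vartheta$, the protocol thus identifies every element of $e^{i\vartheta}\mathcal P$ with probability $0.99$.

**Few photons imply low degree.** Let $\Psi(u)$ be the final state of the purified protocol. Let $\Psi_j(u)$ be the $j$th Fourier coefficient of $\vartheta\mapsto\Psi(e^{i\vartheta}u)$. Truncating each query in photon number and letting the cutoff grow shows that $\Psi_j$ is the sum of the terms in which the queries carry $j$ photons in total. It vanishes for $j<0$. Otherwise, it is a homogeneous polynomial of degree $j$ in the entries of $u$.

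Since $|e^{i\varphi x}-1|\le|\varphi|x$ for $x\ge0$, the hybrid argument of Lemma B.1(2) gives
$$|1-\langle\Psi(u)|\Psi(e^{i\varphi}u)\rangle|\le|\varphi|P .$$
Averaging over the phase of $u$ and taking real parts, we get $\sum_j\|\Psi_j(u)\|^2(1-\cos j\varphi)\le|\varphi|P$.

Put $D=\lfloor200P\rfloor+1$ and average over $\varphi\in[0,2/D]$. For $j\ge D$, the average of $1-\cos j\varphi$ is at least $\frac12$. Hence
$$\sum_{j\ge D}\|\Psi_j(u)\|^2\le2P/D\le0.01 .$$

**Counting dimensions.** Let $\Pi$ project onto the span of the vector coefficients of the polynomials $\Psi_0,\dots,\Psi_{D-1}$. Then
$$\operatorname{tr}\Pi\le\binom{D-1+m^2}{m^2}\le\big(e(1+200P/m^2)\big)^{m^2}.$$
By Parseval's identity, there is a $\vartheta$ for which the average of $\|(I-\Pi)\Psi(u)\|^2$ over $u\in e^{i\vartheta}\mathcal P$ is at most $0.01$. If $\{M_u\}$ is the identifying POVM, then
$$0.99\le\mathbb E_u\|M_u^{1/2}\Psi(u)\|^2\le2\,\mathbb E_u\operatorname{tr}(M_u\Pi)+0.02\le\frac{2\operatorname{tr}\Pi}{|\mathcal P|}+0.02 .$$
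So $1+200P/m^2\ge c/\rho$. For small $\varepsilon_0$, this gives $P=\Omega(m^2/\rho)=\Omega(tEm^2/\varepsilon^2)$. ∎

### F.3 Gaussian probes

*Proof of Theorem 4.3.* Let $\ell=2\lfloor m/2\rfloor$. Take two groups of modes, $\mathsf D$ and $\mathsf K$, with $\ell$ Majoranas each, and leave any remaining mode untouched. For $x\in\mathbb R^{\ell\times\ell}$ and $Q\in\mathrm{SO}(\ell)\times\mathrm{SO}(\ell)$, put
$$h(x)=\begin{pmatrix}0&x\\-x^T&0\end{pmatrix},\qquad S=Qe^{h(x)} .$$
The channel $\Phi_{x,Q}$ applies $U_S$ and then resets $\mathsf D$ to the vacuum.

Draw $Q$ from the Haar measure. Independently, draw the entries of $x$ i.i.d. from $\mathcal N(0,s^2)$, where $s=C_2\varepsilon\ell^{-3/2}$ for a large constant $C_2$. Let $y$ be the record of all outcomes. We bound the mutual information $I(x;y)$ from both sides.

**A successful protocol learns $x$.** The output parity of $\mathsf K$ corresponds to an input observable $P_x$ that does not depend on $Q$. It is a Gaussian unitary with matrix $\sigma e^{2h(x)}$, where $\sigma=I\oplus(-I)$. Thus $P_{x'}P_x$ has matrix $e^{-2h(x')}e^{2h(x)}$. Let $\varphi_i\in[0,\pi]$ be the rotation angles of this matrix.

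For every set $B$ of indices, two eigenvalues of $P_{x'}P_x$ have ratio $\exp(i\sum_{i'\in B}\varphi_{i'})$. Some such sum lies between $\min(1,\sum_i\varphi_i)$ and $\pi$. Therefore
$$d_1(\Phi_{x,Q},\Phi_{x',Q'})\ge\tfrac12\|P_{x'}P_x-I\|\ge c\min\Big(1,\sum_i\varphi_i\Big).$$
If $\|x\|,\|x'\|\le1/8$, the exponential series gives
$$2\sum_i\varphi_i\ge\|e^{2h(x)}-e^{2h(x')}\|_1\ge(2-e^{1/4})\|2h(x-x')\|_1\ge2\|x-x'\|_1 .$$

We have $\mathbb E\|x\|_2^2=C_2^2\varepsilon^2/\ell$. So for small $\varepsilon_0$, the bound $\|x\|\le1/8$ holds with probability at least $0.99$. The estimate then locates $x$ in a trace-norm ball of radius $C\varepsilon$, with probability at least $0.9$.

The unit trace-norm ball in $\mathbb R^{\ell\times\ell}$ has volume at most $(C\ell^{-3/2})^{\ell^2}$ [SR84], and the prior density is at most $s^{-\ell^2}$. Every ball of radius $C\varepsilon$ therefore has prior mass at most $(C/C_2)^{\ell^2}$. For large $C_2$, Fano's inequality gives
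$$I(x;y)\ge\ell^2.\tag{F.1}$$

**Each query supplies bounded Fisher information.** The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(f)\le\frac{s^2}2\mathbb E[|\nabla f|^2/f]$. Apply it to $f=p(y|\cdot)$ and sum over $y$. This gives
$$I(x;y)\le\frac{s^2}2\sum_{a,b}\mathbb E\,\mathcal J_{ab}(x),\tag{F.2}$$
where $\mathcal J_{ab}$ is the Fisher information of $p(y|x)$ for the coordinate $x_{ab}$. We claim that $\mathcal J_{ab}\le Cn$.

Let $g=(\partial_{ab}e^{h(x)})e^{-h(x)}$. This matrix is antisymmetric, and $\|g\|_2\le\sqrt2$. The derivative of $p(y|x,Q)$ is linear in $g$. The block-diagonal part of $g$ generates a right translation of $Q$, so its contribution vanishes after averaging over $Q$. By convexity of the Fisher information, it suffices to fix $Q$ and consider the curve $\theta\mapsto e^{\theta g'}S$ at $\theta=0$, where $g'=Qg_{\rm off}Q^T$. Write $g'=B-B^T$, where $B$ maps $\mathsf K$ to $\mathsf D$ and $\|B\|_2\le1$.

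Consider a run with $q$ queries. Dilate its initial state and its Gaussian channels. Implement the $i$th reset by swapping $\mathsf D$ with a fresh register $\mathsf D_i$ that is never used again. The state before the measurement is then a pure Gaussian state. Its derivative along the curve is generated by the quadratic Hamiltonian with matrix
$$\mathsf G=\sum_{i=1}^qT_i(B-B^T)T_i^T,$$
where $T_i$ is the orthogonal matrix of the circuit after the $i$th application of $U_S$.

The range of $T_iBT_i^T$ lies in $\mathsf D_i$. These ranges are mutually orthogonal, so $\|\mathsf G\|_2^2\le4q$. By Wick's theorem, the variance of this Hamiltonian in a Gaussian state is at most $C\|\mathsf G\|_2^2$. The Fisher information of any measurement is at most four times the variance [BC94], and hence at most $Cq$. The chain rule over the adaptively chosen runs proves the claim.

Combining (F.1) and (F.2) gives $\ell^2\le Cs^2\ell^2n$. Hence $n\ge c/s^2=\Omega(m^3/\varepsilon^2)$. ∎
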